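# Forward–backward penalty methods without uniform convexity, and a characterization of reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in A(x)+B(x)+N_C(x)$ in a reflexive, strictly convex and smooth Banach space, where $C$ is the zero set of a convex penalty function $\Psi\ge0$. We assume that a solution exists and that $A+N_C$ is maximal monotone. When $B$ and $\nabla\Psi$ are Lipschitz gradients of convex functions, we give a forward–backward method whose parameters do not depend on the geometry of the space. Under a Fenchel conjugate condition the whole sequence converges weakly. It converges strongly if the norm has the Kadec–Klee property, which can always be arranged by renorming. For locally uniformly convex norms, a second method removes the smoothness assumptions on $B$ and $\Psi$.

Conversely, in every nonreflexive space, each deterministic first-order method fails to converge weakly to a solution of some solvable smooth convex minimization problem. Without the penalty term, another choice of parameters gives our first method the rate $O(1/n)$. No deterministic first-order method has a better worst-case rate in any space that is not superreflexive.

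**MSC:** 47H05; 46B10; 49M30; 90C25; 90C60

**Keywords:** Reflexive Banach space; Forward–backward splitting; Penalty methods; Variational inequalities; Oracle complexity

## 1 Introduction

Consider a real Banach space $X$ with dual $X^*$, two maximal monotone operators $A,B:X\rightrightarrows X^*$ with $\operatorname{dom}B=X$, and a continuous convex function $\Psi:X\to[0,\infty)$ whose zero set $C$ is nonempty. We are concerned with the variational inequality

$$0\in A(x)+B(x)+N_C(x),\tag{1}$$

where $N_C$ is the normal cone to $C$. Its solution set is written $\mathcal S$. A forward–backward splitting (FBS) method for (1) uses a resolvent of $A$ and values of $B$, and it sees $C$ only through gradients of $\Psi$.

For Hilbert spaces and $B=0$, such a method was introduced by Attouch, Czarnecki and Peypouquet [2]. Later developments include [4, 5, 20] and the Tikhonov regularized version in [22]. Guan and Song [13] carried the method to reflexive, strictly convex and smooth Banach spaces in the form

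$$x_{n+1}=(cJ+\lambda_nA)^{-1}\big(cJx_n-\lambda_n\beta_n\nabla\Psi(x_n)\big),\tag{2}$$

where $J$ is the duality mapping. They use the Fenchel conjugate assumption

$$\sum_{n}\lambda_n\beta_n\Big[\Psi^*\Big(\frac{p^*}{\beta_n}\Big)-\sigma_C\Big(\frac{p^*}{\beta_n}\Big)\Big]<\infty,\qquad\forall p^*\in R(N_C),\tag{3}$$

together with the following inequality for the Lyapunov distance $W$:

$$cW(x,y)\ge\|x-y\|^2,\qquad\forall x,y\in X.\tag{4}$$

For general $A$ they identify the weak cluster points of weighted averages. The sequence itself is shown to converge when $A$ is strongly monotone, or when $A$ is a subdifferential and $J$ is weakly continuous.

These geometric hypotheses are restrictive. Inequality (4) means that $X$ is 2-uniformly convex, which excludes $L^p[0,1]$ for $p>2$. The mapping $J$ is not weakly continuous on $L^p[0,1]$ unless $p=2$.

The assumption of 2-uniform convexity is also made for problems without a penalty [25]. Bregman methods replace it by a condition linking the forward operator to the distance [9]. For minimization problems, convergence of the values was obtained without it in [6]. Shrinking projection methods converge strongly without uniform convexity [18], but they project onto the intersection of a growing number of sets.

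We ask which Banach spaces admit a convergent splitting method, and we show that the dividing line is reflexivity. For $B=\nabla\Theta$ and a fixed point $a\in X$, our method is

$$\begin{aligned}x_n&=(J+\lambda_nA)^{-1}\big(Ja-\lambda_n\nabla\Theta(z_n)-\lambda_n\beta_n\nabla\Psi(z_n)\big),\\ z_{n+1}&=(1-\alpha_n)z_n+\alpha_nx_n.\end{aligned}\tag{5}$$

The gradients are evaluated at the weighted average $z_n$, the resolvent is centered at $a$, and $\lambda_n\to\infty$. The error of the forward step is then of second order in $\alpha_n$. As a result, (4) is needed only at large distances, where a version of it holds in every space.

Suppose that $\mathcal S\ne\emptyset$ and that $A+N_C$ is maximal monotone. In a reflexive, strictly convex and smooth space we prove the following.

* Let $\nabla\Theta$ and $\nabla\Psi$ be Lipschitz continuous. For suitable parameters, if the terms of the series (3) tend to zero, then $\{z_n\}$ converges weakly to a solution. The convergence is strong under the Kadec–Klee property (Theorem 3.1). If $A$ is strongly monotone, strong convergence requires neither the condition on (3) nor the Kadec–Klee property (Theorem 3.2).
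* If the norm is locally uniformly convex, a method with backtracking converges strongly under the same Fenchel condition, with no smoothness of $B$ or $\Psi$ (Theorem 4.1). For $\Psi=\operatorname{dist}(\cdot,C)$ that condition is automatic.
* If $\Psi=0$ and $\nabla\Theta$ is Lipschitz continuous, a different choice of parameters in (5) gives an $O(1/n)$ estimate with an absolute constant (Theorem 3.3).

We then prove two converse results, which cover all deterministic first-order methods.

* In a nonreflexive space, no method converges weakly to a minimizer for every convex function that has a Lipschitz gradient and attains its minimum (Theorem 5.1).
* In a space that is not superreflexive, no method improves on the worst-case order $1/n$ (Theorem 5.2).

When $A$ is a subdifferential, (5) is a generalized conditional gradient step [3, 7] for a regularized and penalized problem. Conditional gradient methods with a varying penalty appear in [12, 27]. Frank–Wolfe methods for variational inequalities [15] evaluate the monotone operator explicitly, whereas here $A$ enters through its resolvent and may be multivalued and unbounded. Our second method is a form of iterative regularization [1], with a step test in place of the moduli of the space.

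The converse results use resisting oracles [19]. Theorem 5.1 is related in spirit to Kaufman's non-Borel sets of norm-attaining functionals [17]. Theorem 5.2 follows the local smoothing strategy of Guzmán and Nemirovski [14], who obtained the order $1/(n\log n)$ for the $\ell_\infty$ norm. We use a different smoothing, which avoids the logarithm.

Section 2 collects preliminaries. Section 3 analyzes (5), and Sect. 4 treats nonsmooth data. Section 5 contains the converse results.

## 2 Preliminaries

We write $\Psi^*$ for the Fenchel conjugate of $\Psi$, $\sigma_C$ for the support function of $C$, $R(N_C)$ for the range of $N_C$, and $t^+=\max\{t,0\}$.

In a smooth space, $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. The Lyapunov distance is $W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$. It satisfies

$$W(x,y)\ge(\|x\|-\|y\|)^2,\tag{6}$$

$$W(x,y)=W(x,z)+W(z,y)+2\langle Jx-Jz,z-y\rangle.\tag{7}$$

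Taking $y=x$ in (7) gives

$$W(x,z)\le2\|Jx-Jz\|\,\|x-z\|.\tag{8}$$

Fix $a\in X$ and put $h=\frac12W(a,\cdot)$. This function is nonnegative, continuous and convex, and (7) gives

$$\langle Jx-Ja,x-v\rangle=h(x)-h(v)+\tfrac12W(x,v).\tag{9}$$

A norm has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. It is *locally uniformly convex* if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. The latter property implies the former, as well as strict convexity. We use the following classical facts.

**(F1)** If $X$ is reflexive, strictly convex and smooth, then $J$ is a bijection. Moreover, $(J+\lambda A)^{-1}$ is single-valued and defined on all of $X^*$ for every maximal monotone $A$ and $\lambda>0$. In a reflexive space, the sum of two maximal monotone operators is maximal monotone if one of them has full domain [24]. A monotone operator with full domain is locally bounded [23].

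**(F2)** Every reflexive space has an equivalent norm that is smooth and locally uniformly convex [26]. For such a norm, $J^{-1}$ is norm-to-norm continuous [10].

**(F3)** A differentiable convex function $F:X\to\mathbb R$ has an $L$-Lipschitz gradient if and only if
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2$$
for all $x,y$. See [13, Lemma 3.1] and [28, Sect. 3.5].

**(F4)** If $X$ is not reflexive, there are $y_i\in X$ and $f_j\in X^*$, $i,j\ge1$, such that $\|y_i\|\le1$, $\|f_j\|\le2$ and
$$f_j(y_i)=1\quad(j\le i),\qquad f_j(y_i)=0\quad(j>i).\tag{10}$$
This is due to James [16]. If $X$ is not superreflexive, then by definition some nonreflexive space is finitely representable in $X$. The same theorem of James then gives such systems in $X$ of every finite length.

**Lemma 2.1** *Let $r_n\ge0$, $\alpha_n\in(0,1]$ and $\sum_n\alpha_n=\infty$. If, for all large $n$,*
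$$r_{n+1}\le(1-\alpha_n)r_n+o(\alpha_n)(1+r_n+r_{n+1}),$$
*then $r_n\to0$.*

*Proof* Fix $\varepsilon\in(0,\frac14)$. For large $n$ we may replace $o(\alpha_n)$ by $\varepsilon\alpha_n$. Rearranging gives
$$r_{n+1}\le(1-\theta_n)r_n+\theta_n\frac{\varepsilon}{1-2\varepsilon},\qquad\theta_n=\frac{(1-2\varepsilon)\alpha_n}{1-\varepsilon\alpha_n}\in\Big[\frac{\alpha_n}2,1\Big].$$
Since $\sum_n\theta_n=\infty$, we get $\limsup_nr_n\le2\varepsilon$. □

## 3 The FBS method for variational inequalities

In this section and the next, $X$ is reflexive, strictly convex and smooth, $A+N_C$ is maximal monotone, and $\mathcal S\neq\emptyset$. By (F1), $A+B+N_C$ is maximal monotone, so $\mathcal S$ is closed and convex. The function $h$ is coercive and strictly convex. It therefore has a unique minimizer on $\mathcal S$, which we denote by $u$. For $a=0$ this is the solution of least norm.

**Iterative Method 3.1** *Let $B=\nabla\Theta$ with $\Theta$ convex, and let $\nabla\Theta$ and $\nabla\Psi$ be $L$-Lipschitz continuous. Given $z_1\in X$, $\alpha_n\in(0,1]$ and $\lambda_n,\beta_n>0$, define $\{x_n\}$ and $\{z_n\}$ by* (5).

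We write $\tau_n=\lambda_n\beta_n$. The convergence results use the conditions

$$\sum_n\alpha_n=\infty,\qquad\lambda_n\uparrow\infty,\qquad\beta_n\uparrow\infty,\qquad1-\frac{\tau_n}{\tau_{n+1}}=o(\alpha_n),\tag{11}$$

$$\alpha_n\tau_n\to0.\tag{12}$$

The Fenchel conjugate assumption takes the form

$$\tau_n\Big[\Psi^*\Big(\frac{p^*}{\beta_n}\Big)-\sigma_C\Big(\frac{p^*}{\beta_n}\Big)\Big]\to0,\qquad\forall p^*\in R(N_C).\tag{13}$$

The terms in (13) are nonnegative, and they vanish if $\Psi=0$.

*Remark 3.1* Conditions (11) and (12) hold for $\alpha_n=n^{-r}$, $\lambda_n=n^s$ and $\beta_n=n^t$, where $s,t>0$ and $s+t<r<1$. The constant $L$ need not be known.

Suppose that $\Psi\ge\kappa\min\{d_C,d_C^{\,q}\}$, where $d_C=\operatorname{dist}(\cdot,C)$, $\kappa>0$ and $q\ge2$. Since $\langle x^*,x\rangle-\sigma_C(x^*)\le\|x^*\|d_C(x)$, the bracket in (13) is $O(\beta_n^{-q/(q-1)})$. Thus (13) holds if $t>(q-1)s$.

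*Remark 3.2* If (3) holds for some positive sequences $\lambda_n',\beta_n'$ with $\sum_n\lambda_n'=\infty$, then (11)–(13) can be satisfied. To see this, note that
$$\omega(\beta)=\beta\big[\Psi^*(p^*/\beta)-\sigma_C(p^*/\beta)\big]=\sup_x\{\langle p^*,x\rangle-\beta\Psi(x)\}-\sigma_C(p^*)$$
is nonincreasing. Let $\Lambda(\beta)$ be the sum of the $\lambda_k'$ with $\max\{k,\beta_k'\}\le\beta$. Then $\Lambda(\beta)\to\infty$, and $\Lambda(\beta)\omega(\beta)$ is bounded for large $\beta$ by (3). It suffices to take $\alpha_n=n^{-3/4}$, $\beta_n=n^{1/4}$, $\lambda_1=1$ and
$$\lambda_{n+1}=\min\big\{\lambda_n\beta_{n+1}/\beta_n,\ 1+\Lambda(\beta_{n+1})^{1/2}\big\}.$$

We call $(v,v^*)$ a *test pair* if $v\in C$ and $v^*\in A(v)+B(v)$. Given a test pair and a function $g:X\to\mathbb R$ with $g\ge\langle v^*,\cdot-v\rangle$, we put

$$E_n=\tau_n\Psi+\lambda_ng+h-h(v).\tag{14}$$

**Proposition 3.1** *Let $\{z_n\}$ be generated by Iterative Method 3.1. Let $\gamma\ge0$ be such that $\langle x^*-y^*,x-y\rangle\ge\gamma\|x-y\|^2$ whenever $x^*\in A(x)$ and $y^*\in A(y)$. For a test pair $(v,v^*)$, take*
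$$g(x)=\Theta(x)-\Theta(v)+\langle v^*-\nabla\Theta(v),x-v\rangle+\gamma\|x-v\|^2.$$
*Let $L_n$ be a Lipschitz constant of the gradient of $F_n=\lambda_n\Theta+\tau_n\Psi$. If $L_n\alpha_n\le\frac14$, then*

$$E_n(z_{n+1})\le(1-\alpha_n)E_n(z_n)+L_n\alpha_n^2\big(2\|v\|^2+\|z_n\|^2\big).\tag{15}$$

*Proof* Convexity of $\Theta$ gives $g\ge\langle v^*,\cdot-v\rangle$. Since $\Psi(v)=0$, we have $E_n=F_n-F_n(v)+K_n$ with the convex function
$$K_n(x)=\lambda_n\langle v^*-\nabla\Theta(v),x-v\rangle+\lambda_n\gamma\|x-v\|^2+h(x)-h(v).$$
By (5), $Ja-Jx_n-\nabla F_n(z_n)\in\lambda_nA(x_n)$. Also $v^*-\nabla\Theta(v)\in A(v)$. The monotonicity inequality for $A$ and (9) yield

$$K_n(x_n)+\langle\nabla F_n(z_n),x_n-v\rangle\le-\tfrac12W(x_n,v).\tag{16}$$

By (F3) and the inequality $\langle\nabla F_n(z_n),v-z_n\rangle\le F_n(v)-F_n(z_n)$,
$$\begin{aligned}F_n(z_{n+1})-F_n(v)\le{}&(1-\alpha_n)\big(F_n(z_n)-F_n(v)\big)+\alpha_n\langle\nabla F_n(z_n),x_n-v\rangle\\&+\tfrac12L_n\alpha_n^2\|x_n-z_n\|^2.\end{aligned}$$
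Add $K_n(z_{n+1})\le(1-\alpha_n)K_n(z_n)+\alpha_nK_n(x_n)$ and use (16). This gives
$$E_n(z_{n+1})\le(1-\alpha_n)E_n(z_n)-\tfrac12\alpha_nW(x_n,v)+\tfrac12L_n\alpha_n^2\|x_n-z_n\|^2.$$
In place of (4) we use the following consequence of (6):
$$\|x_n-z_n\|^2\le2\|x_n\|^2+2\|z_n\|^2\le4W(x_n,v)+4\|v\|^2+2\|z_n\|^2.$$
Since $2L_n\alpha_n^2\le\frac12\alpha_n$, inequality (15) follows. □

The next proposition will serve for both of our methods. We say that a test pair is *controlled* along a sequence $\{z_n\}$ if there are a function $g$ as in (14) and numbers $w_n\ge0$ such that, for all large $n$,

$$E_n(z_{n+1})+w_{n+1}\le(1-\alpha_n)\big(E_n(z_n)+w_n\big)+o(\alpha_n)\big(1+\|z_n\|^2\big).\tag{17}$$

**Proposition 3.2** *Assume* (11), *and let every test pair be controlled along $\{z_n\}$.*

(i) *If a test pair satisfies $g(z_n)\ge\kappa\|z_n\|^2-M$ for all $n$, with constants $\kappa,M>0$, then $\limsup_n(\beta_n\Psi(z_n)+g(z_n))\le0$.*

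(ii) *If $\{z_n\}$ is bounded, then all its weak cluster points belong to $\mathcal S$.*

(iii) *If* (13) *holds, then $z_n\rightharpoonup u$, $\|z_n\|\to\|u\|$ and $\tau_n\Psi(z_n)\to0$. Moreover, $w_n\to0$ for some test pair with $v=u$, and every test pair satisfies $\limsup_n\lambda_ng(z_n)\le h(v)-h(u)$.*

*Proof* For a test pair put
$$P_n=\tau_n\Psi(z_n),\qquad Q_n=\lambda_ng(z_n),\qquad e_n=P_n+Q_n+h(z_n)-h(v)+w_n.$$
Then
$$E_{n+1}(z_{n+1})-E_n(z_{n+1})=\Big(1-\frac{\tau_n}{\tau_{n+1}}\Big)P_{n+1}+\Big(1-\frac{\lambda_n}{\lambda_{n+1}}\Big)Q_{n+1}.$$
By (11), $0\le1-\lambda_n/\lambda_{n+1}\le1-\tau_n/\tau_{n+1}=o(\alpha_n)$. Hence (17) implies

$$e_{n+1}^+\le(1-\alpha_n)e_n^++o(\alpha_n)\big(1+\|z_n\|^2+P_{n+1}+Q_{n+1}^+\big).\tag{18}$$

Note also that $P_n\ge0$ and $P_n+Q_n\le e_n+h(v)$.

(i) Here $Q_n+M\lambda_n\ge\kappa\lambda_n\|z_n\|^2\ge0$. Therefore
$$\|z_n\|^2+P_n+Q_n^+=O(\lambda_n+e_n^+).$$
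Divide (18) by $\lambda_{n+1}\ge\lambda_n$ and apply Lemma 2.1 to $r_n=e_n^+/\lambda_n$. We obtain $r_n\to0$. The claim follows from $\beta_n\Psi(z_n)+g(z_n)\le r_n+h(v)/\lambda_n$.

(ii) Now $\{g(z_n)\}$ is bounded below, and (i) applies to every test pair. Thus $\Psi(z_n)\to0$ and $\limsup_n\langle v^*,z_n-v\rangle\le0$. A weak cluster point $z$ therefore lies in $C$ and satisfies
$$\langle v^*+q^*,z-v\rangle\le0$$
for every test pair and every $q^*\in N_C(v)$. Maximality of $A+B+N_C$ gives $z\in\mathcal S$.

(iii) Since $u\in\mathcal S$, there is $p^*\in N_C(u)$ such that $(u,-p^*)$ is a test pair. We first work with this pair. As $\sigma_C(p^*)=\langle p^*,u\rangle$,
$$-\tfrac12P_n-Q_n\le\lambda_n\langle p^*,z_n-u\rangle-\frac{\tau_n}2\Psi(z_n)\le\frac{\tau_n}2\Big[\Psi^*\Big(\frac{2p^*}{\beta_n}\Big)-\sigma_C\Big(\frac{2p^*}{\beta_n}\Big)\Big]=:\delta_n.$$
By (13), $\delta_n\to0$. For large $n$ put $U_n=P_n+Q_n+\delta_n$. Then $U_n\ge\frac12P_n\ge0$. Considering the two signs of $Q_n$ shows that $P_n+Q_n^+\le2U_n$. Furthermore,

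$$U_n+h(z_n)+w_n=e_n+h(u)+\delta_n.\tag{19}$$

All three terms on the left are nonnegative. Together with (6), this gives
$$\|z_n\|^2+P_n+Q_n^+=O(1+e_n^+).$$
By (18) and Lemma 2.1, $e_n^+\to0$.

Consequently $\{z_n\}$ is bounded and $\limsup_nh(z_n)\le h(u)$. By (ii) and weak lower semicontinuity, each weak cluster point minimizes $h$ on $\mathcal S$. Hence $z_n\rightharpoonup u$ and $h(z_n)\to h(u)$. Since $\langle Ja,z_n\rangle\to\langle Ja,u\rangle$, we get $\|z_n\|\to\|u\|$. Now (19) gives $U_n\to0$ and $w_n\to0$, so $P_n\to0$.

For an arbitrary test pair, $\{z_n\}$ and $\{P_n\}$ are the same bounded sequences, and $Q_n^+\le e_n^++h(v)$. Thus (18) and Lemma 2.1 again give $e_n^+\to0$. It follows that $\limsup_nQ_n\le h(v)-h(u)$. □

**Theorem 3.1** *Let $\{z_n\}$ be generated by Iterative Method 3.1, and assume* (11)–(13). *Then $z_n\rightharpoonup u$ and $\|z_n\|\to\|u\|$. If the norm has the Kadec–Klee property, then $z_n\to u$ strongly. In addition, $\Psi(z_n)=o(1/\tau_n)$, and every test pair satisfies*
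$$\limsup_n\lambda_n\langle v^*,z_n-v\rangle\le h(v)-h(u).$$

*Proof* Take $\gamma=0$ and $L_n=L(\lambda_n+\tau_n)$ in Proposition 3.1. By (11) and (12), $L_n\alpha_n\to0$. Hence (15) shows that every test pair is controlled, with $w_n=0$. Apply Proposition 3.2(iii). □

The following result does not use the Fenchel conjugate assumption.

**Theorem 3.2** *Let $\{z_n\}$ be generated by Iterative Method 3.1, and assume* (11) *and* (12).

(i) *If $\{z_n\}$ is bounded, as it is when $\operatorname{dom}A$ is bounded, then all its weak cluster points belong to $\mathcal S$.*

(ii) *If $A$ is strongly monotone, then $\{z_n\}$ converges strongly to the unique solution.*

*Proof* Every test pair is controlled, as before. Part (i) follows from Proposition 3.2(ii) and the inclusion $z_n\in\operatorname{conv}(\{z_1\}\cup\operatorname{dom}A)$.

For (ii), apply Proposition 3.1 with $\gamma>0$ to a test pair $(u,u^*)$. Then
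$$g\ge\langle u^*,\cdot-u\rangle+\gamma\|\cdot-u\|^2,$$
so Proposition 3.2(i) gives $\limsup_ng(z_n)\le0$. In particular, $\{z_n\}$ is bounded. Since $\mathcal S=\{u\}$, part (i) gives $z_n\rightharpoonup u$. Therefore $\gamma\limsup_n\|z_n-u\|^2\le0$. □

*Remark 3.3* A statement about cluster points of averages for (2) with $\beta_n=1$ appears in [13, Proposition 5.1], but a constant penalty is not sufficient. Take $X=\mathbb R$, $c=1$, $A(x)=x-1$ and $\Psi(x)=x^2/2$. The constant sequence $x_n=\frac12$ satisfies (2) with $\beta_n=1$, while $\mathcal S=\{0\}$.

**Theorem 3.3** *In Iterative Method 3.1, let $\Psi=0$, $a=z_1=0$, $\alpha_n=2/(n+1)$ and $\lambda_n=n/(8L)$. Then, for all $n\ge1$, $v\in\operatorname{dom}A$ and $v_A^*\in A(v)$,*
$$\Theta(z_{n+1})-\Theta(v)+\langle v_A^*,z_{n+1}-v\rangle\le\frac{16L\|v\|^2}{n}.$$

*Proof* Apply Proposition 3.1 with $v^*=v_A^*+\nabla\Theta(v)$, $\gamma=0$ and $L_n=n/8$. Here $h=\frac12\|\cdot\|^2$ and $L_n\alpha_n\le\frac14$. Put $\lambda_0=0$ and $b_n=\lambda_{n-1}g(z_n)+h(z_n)$. Since $(1-\alpha_n)\lambda_n=(1-\frac12\alpha_n)\lambda_{n-1}$, inequality (15) gives
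$$b_{n+1}\le\big(1-\tfrac12\alpha_n\big)b_n+\alpha_n\|v\|^2.$$
As $b_1=0$, induction yields $\lambda_ng(z_{n+1})\le b_{n+1}\le2\|v\|^2$. □

## 4 A splitting method for nonsmooth data

We now allow an arbitrary maximal monotone $B$ with full domain and an arbitrary continuous convex penalty $\Psi$. In addition to the standing assumptions of Sect. 3, the norm is assumed to be locally uniformly convex.

For $\mu>0$ and $x\in X$, apply (F1) to a translate of $A$. This gives a unique $\tilde x$ such that
$$A_\mu x:=\mu^{-1}J(x-\tilde x)\in A(\tilde x).$$
The point $\tilde x$ is the metric resolvent, and $A_\mu$ is the Yosida approximation of [8]. We have $\|x-\tilde x\|=\mu\|A_\mu x\|$. For $v_A^*\in A(v)$, monotonicity at $\tilde x$ and $v$ therefore gives

$$\langle A_\mu x-v_A^*,x-v\rangle\ge\mu\|A_\mu x\|^2-\mu\|v_A^*\|\,\|A_\mu x\|\ge-\frac\mu4\|v_A^*\|^2.\tag{20}$$

The first inequality shows that $A_\mu x$ remains bounded when $x$ is bounded and $\mu$ stays in a compact subset of $(0,\infty)$.

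Fix nondecreasing unbounded $C^1$ functions $\lambda,\beta:[1,\infty)\to(0,\infty)$ such that $(\ln(\lambda\beta))'(s)\to0$ as $s\to\infty$. Positive powers of $s$ are examples.

**Iterative Method 4.1** *Let $x_1\in X$ and $s_1=1$. Given $x_n$ and $s_n$, put $\lambda_n=\lambda(s_n)$, $\beta_n=\beta(s_n)$ and $\mu_n=\lambda_n^{-2}$. Choose any $b_n^*\in B(x_n)$ and $q_n^*\in\partial\Psi(x_n)$, and set*
$$d_n=Ja-Jx_n-\lambda_n\big(A_{\mu_n}x_n+b_n^*+\beta_nq_n^*\big).$$
*Let $\alpha_n$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which*

$$W\big(J^{-1}(Jx_n+\alpha d_n),x_n\big)\le\alpha/s_n.\tag{21}$$

*Set $x_{n+1}=J^{-1}(Jx_n+\alpha_nd_n)$ and $s_{n+1}=s_n+\alpha_n$.*

Each iteration uses one resolvent of $A$, one value of $B$ and one subgradient of $\Psi$. The backtracking requires no further access to these operators. By (8), the test (21) is passed whenever

$$2s_n\|d_n\|\,\big\|J^{-1}(Jx_n+\alpha d_n)-x_n\big\|\le1.\tag{22}$$

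Since $J^{-1}$ is continuous, $\alpha_n$ is well defined.

**Proposition 4.1** *Let $\{x_n\}$ be generated by Iterative Method 4.1. Let $(v,v^*)$ be a test pair, with $v^*\in v_A^*+B(v)$ and $v_A^*\in A(v)$. Take $g=\langle v^*,\cdot-v\rangle$ and $w_n=\frac12W(x_n,v)$. Then*

$$w_{n+1}\le(1-\alpha_n)w_n-\alpha_nE_n(x_n)+\alpha_n\Big(\frac1{2s_n}+\frac{\|v_A^*\|^2}{4\lambda_n}\Big).\tag{23}$$

*Moreover, $\sum_n\alpha_n=\infty$.*

*Proof* By (7) and (21),

$$w_{n+1}\le w_n+\alpha_n\langle d_n,x_n-v\rangle+\frac{\alpha_n}{2s_n}.\tag{24}$$

Use (9), (20), the monotonicity of $B$, and the inequality $\langle q_n^*,x_n-v\rangle\ge\Psi(x_n)$. They give
$$\langle d_n,x_n-v\rangle\le-w_n-E_n(x_n)+\frac{\|v_A^*\|^2}{4\lambda_n}.$$
This proves (23).

Suppose that $\sum_n\alpha_n<\infty$. Then $s_n,\lambda_n,\beta_n$ and $\mu_n$ stay in a compact subset of $(0,\infty)$. By (6), the functions $E_n$ have a common lower bound. Thus (23) shows that $\{w_n\}$ is bounded. Hence $\{x_n\}$ and $\{A_{\mu_n}x_n\}$ are bounded. With $c_n^*=\lambda_nb_n^*+\tau_nq_n^*$, it follows that $\{d_n+c_n^*\}$ is bounded.

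The operators $B$ and $\partial\Psi$ are bounded on a closed ball of some radius $\rho>0$ about $v$. By monotonicity, there is $M$ such that
$$\langle c_n^*,x_n-v-y\rangle\ge-M\qquad\text{for all }n\text{ and all }\|y\|\le\rho.$$
Hence $\rho\|c_n^*\|\le\langle c_n^*,x_n-v\rangle+M$. For some $M'$ we therefore have $\rho\|d_n\|\le M'-\langle d_n,x_n-v\rangle$. By (24),
$$\rho\,\alpha_n\|d_n\|\le w_n-w_{n+1}+\big(M'+\tfrac12\big)\alpha_n.$$
So $\sum_n\|Jx_{n+1}-Jx_n\|<\infty$. Thus $\{Jx_n\}$ converges in norm to some $J\bar x$, and $x_n\to\bar x$.

Local boundedness of $B$ and $\partial\Psi$ at $\bar x$ now shows that $\{d_n\}$ is bounded. By continuity of $J^{-1}$ at $J\bar x$, a fixed $\alpha=2^{-k}$ satisfies (22) for all large $n$. Then $\alpha_n\ge\alpha$ for all large $n$, a contradiction. □

**Theorem 4.1** *Let $\{x_n\}$ be generated by Iterative Method 4.1. Assume that*

$$\lim_{s\to\infty}\lambda(s)\beta(s)\Big[\Psi^*\Big(\frac{p^*}{\beta(s)}\Big)-\sigma_C\Big(\frac{p^*}{\beta(s)}\Big)\Big]=0,\qquad\forall p^*\in R(N_C).\tag{25}$$

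*Then $x_n\to u$ strongly.*

*Proof* By Proposition 4.1, $s_n\to\infty$. Also
$$1-\tau_n/\tau_{n+1}\le\ln(\tau_{n+1}/\tau_n)=o(\alpha_n).$$
Hence (11) and (13) hold.

Define $z_1=x_1$ and $z_{n+1}=(1-\alpha_n)z_n+\alpha_nx_n$. By convexity,
$$E_n(z_{n+1})\le(1-\alpha_n)E_n(z_n)+\alpha_nE_n(x_n).$$
Adding (23) gives (17), so every test pair is controlled along $\{z_n\}$. Proposition 3.2(iii) yields $W(x_n,u)\to0$.

By (6), $\|x_n\|\to\|u\|$, and therefore $\langle Jx_n,u\rangle\to\|u\|^2$. If $u=0$, the proof is complete. Otherwise,
$$\|x_n\|+\|u\|\ge\|x_n+u\|\ge\frac{\langle Jx_n,x_n+u\rangle}{\|x_n\|}\to2\|u\|,$$
and local uniform convexity gives $x_n\to u$. □

**Corollary 4.1** *Let $X$ be any reflexive Banach space, renormed as in* (F2), *and let $C$ be any nonempty closed convex set. If $A+N_C$ is maximal monotone and* (1) *has a solution, then Iterative Method 4.1 with $\Psi=d_C$ converges strongly to a solution.*

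*Proof* We have $d_C^*(x^*)=\sigma_C(x^*)$ for $\|x^*\|\le1$. Hence (25) holds. □

## 5 Converse results for minimization

In this section $X$ is an arbitrary Banach space. We consider the simplest case of (1), namely $A=B=0$, where the task is to minimize $\Psi$. Let $\mathcal F(X)$ be the class of convex functions $\Psi:X\to[0,\infty)$ that have a 1-Lipschitz gradient and vanish at some point of the closed unit ball.

A *first-order method* consists of a point $z_1\in X$ and of maps that determine $z_{n+1}$ from the list $(\Psi(z_m),\nabla\Psi(z_m))_{m\le n}$. These maps are deterministic but otherwise arbitrary. We impose no continuity, measurability or bound on memory.

In both constructions below, we answer the $m$th query with a provisional function $\Psi_m$. The final function satisfies $\Psi\ge\Psi_m$ and $\Psi(z_m)=\Psi_m(z_m)$. Both functions are differentiable and $z_m$ minimizes their difference, so their gradients agree at $z_m$. The method therefore produces the same points when it is run on $\Psi$.

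**Theorem 5.1** *Let $X$ be nonreflexive and let $0\ne\varphi\in X^*$. For every first-order method there is $\Psi\in\mathcal F(X)$, with zero set $C$, such that*
$$\limsup_n\ \inf_{x\in C}|\varphi(z_n-x)|\ge\|\varphi\|/8.$$
*In particular, $\{z_n\}$ does not converge weakly to a minimizer, and $\limsup_nd_C(z_n)\ge\frac18$.*

*Proof* Normalize $\|\varphi\|=4$. Choose $e$ with $\varphi(e)=1$ and $\|e\|\le\frac12$. Choose $e'\in\ker\varphi$ with $\|e'\|=\frac14$, and $\chi\in X^*$ with $\chi(e)=0$ and $\chi(e')=1$.

The space $Y=\ker\varphi\cap\ker\chi$ is nonreflexive. By (F4) and scaling, there are $y_i\in Y$ with $\|y_i\|\le\frac14$ and a bounded sequence $\{f_j\}$ in $Y^*$ satisfying (10). Extend each $f_j$ to $X$ by $f_j(e)=f_j(e')=0$. A weak* cluster point of $\{f_j\}$ vanishes at $e$, $e'$ and every $y_i$. Subtracting it from each $f_j$, we may also assume that

$$\liminf_jf_j(x)\le0,\qquad\forall x\in X.\tag{26}$$

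*Step 1: the constraints.* Put $I_0=[0,1]$. When the method produces $z_n$, let $k_n$ be the number of indices $m\le n$ with $\varphi(z_m)\le\frac12$. Define
$$\ell_{2n-1}=\begin{cases}1-\varphi-f_{k_n},&\text{if }\varphi(z_n)\le\frac12,\\[2pt] 2^{-k_n}\varphi-f_n,&\text{if }\varphi(z_n)>\frac12.\end{cases}$$
Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ that does not contain $\chi(z_n)$. Let $\ell_{2n}$ be an affine function of $\chi(x)$ that is positive at $z_n$ and nonpositive when $\chi(x)\in I_n$. Multiply these two functions by positive constants so that $|\ell_k(x)|\le2^{-k}(1+\|x\|)$ on $X$.

*Step 2: the answers.* With positive constants $M_k$ to be chosen, put
$$H_n(x,t)=t+\frac12\sum_{k\le2n}\big[(\ell_k(x)-M_kt)^+\big]^2,\qquad\Psi_n(x)=\min_{t\ge0}H_n(x,t).$$
Define $H$ and $\Psi$ by the same formulas, with the sum taken over all $k$. The minima are attained, since these functions are continuous in $t$ and are at least $t$.

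The function $H$ is jointly convex, so $\Psi$ is convex. Let $t$ minimize $H(x,\cdot)$, and put $\xi=\nabla_xH(x,t)$. Since $\sum_k4^{-k}\le1$,
$$\Psi(y)\le H(y,t)\le\Psi(x)+\langle\xi,y-x\rangle+\tfrac12\|y-x\|^2.$$
This bound and convexity show that $\Psi$ is Fréchet differentiable at $x$, with gradient $\xi$. By (F3), its gradient is 1-Lipschitz. The same argument applies to $\Psi_n$. The zero set of $\Psi$ is
$$C=\{x:\ell_k(x)\le0\text{ for all }k\}.$$

Suppose that, for each $m<n$, the function $H_m(z_m,\cdot)$ has a minimizer $t_m>0$. Choose $M_{2n-1}=M_{2n}$ so large that
$$M_{2n}\ell_{2n}(z_n)>1,\qquad\ell_k(z_m)\le M_kt_m\quad(k=2n-1,2n;\ m<n).$$
By the first inequality, $H_n(z_n,\cdot)$ has a negative right derivative at $0$. It therefore has a minimizer $t_n>0$, and the induction continues. We answer the query $z_n$ using $\Psi_n$.

The second inequality gives $H(z_m,t_m)=H_m(z_m,t_m)$ for every $m$. Thus $\Psi\ge\Psi_m$ with equality at $z_m$, as required.

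*Step 3: the solutions.* Take $\sigma\in\bigcap_nI_n$.

Suppose first that $k_n\to\infty$. The point
$$\bar x=e+\sigma e'+\sum_i\big(2^{-k_i}-2^{-k_{i+1}}\big)y_i$$
has norm at most $1$. It satisfies $\varphi(\bar x)=1$, $\chi(\bar x)=\sigma$ and $f_n(\bar x)=2^{-k_n}$. Hence $\bar x\in C$. Every $x\in C$ satisfies $f_k(x)\ge1-\varphi(x)$ for all $k\ge1$, so $\varphi(x)\ge1$ by (26). However, $\varphi(z_n)\le\frac12$ infinitely often.

Suppose next that $k_n=K$ for all large $n$. Then $\sigma e'+y_{K+1}$ belongs to $C$ and to the unit ball. Every $x\in C$ satisfies $f_n(x)\ge2^{-K}\varphi(x)$ for all large $n$, so $\varphi(x)\le0$ by (26). However, $\varphi(z_n)>\frac12$ for all large $n$.

In both cases $\Psi\in\mathcal F(X)$, and the upper limit in the statement is at least $\frac12=\|\varphi\|/8$. □

**Corollary 5.1** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive.*

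(ii) *Some first-order method converges strongly to a minimizer for every convex function on $X$ that has a Lipschitz gradient and attains its minimum.*

(iii) *Some first-order method converges weakly to a minimizer for every function in $\mathcal F(X)$.*

*Proof* Assume (i) and renorm $X$ by (F2). Apply Theorem 3.1 with $A=0$, with zero penalty, with the given function as $\Theta$, and with the parameters of Remark 3.1. This proves (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 5.1. □

We turn to rates. The next lemma smooths a maximum in a way that depends on the order of its entries.

**Lemma 5.1** *Let $n\ge1$ and $\delta>0$. There are convex differentiable functions $G_1\le\dots\le G_n$ on $\mathbb R^n$ such that $G_m$ depends only on $t_1,\dots,t_m$ and the following hold.*

(i) *$\max_{k\le m}t_k\le G_m(t)\le\max_{k\le m}t_k+\delta\ln(4n)$.*

(ii) *$\|\nabla G_m\|_1=1$, and $\nabla G_m$ is $(9/\delta)$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.*

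(iii) *If $t_k\le t_m-(k-m)\delta$ for all $m<k\le n$, then $G_n(t)=G_m(t)$.*

*Proof* Let $\Delta_m$ be the set of probability vectors supported on $\{1,\dots,m\}$. For $p\in\Delta_n$, extended by zeros, define
$$q_i=\sum_{k\le i}2^{k-i-1}p_k\quad(i\ge1),\qquad V(p)=\sum_{i\ge1}q_i\ln q_i,$$
where $0\ln0=0$. Set
$$G_m(t)=\max_{p\in\Delta_m}\{\langle p,t\rangle-\delta V(p)\}.$$

The sequence $q$ is the law of $\xi+\zeta$, where $\xi$ has law $p$, and $\zeta$ is independent of $\xi$ with $\mathbb P(\zeta=i)=2^{-i-1}$ for $i\ge0$. The entropies of $\xi$ and $\zeta$ are at most $\ln n$ and $\ln4$. Hence $-\ln(4n)\le V\le0$, which gives (i).

With $q_0=0$, we have $p_i=2q_i-q_{i-1}$. Thus $\|p-p'\|_1\le3\|q-q'\|_1$. By Pinsker's inequality, negative entropy is 1-strongly convex for the $\ell_1$ norm on probability vectors. So $\delta V$ is $(\delta/9)$-strongly convex. The maximizer defining $G_m(t)$ is therefore unique and $(9/\delta)$-Lipschitz in $t$, and it equals $\nabla G_m(t)$. This proves (ii).

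For (iii), take $p\in\Delta_n$. Let $p'\in\Delta_m$ be obtained by moving all mass beyond $m$ to $m$, and put $r=\sum_{k>m}(k-m)p_k$. The corresponding laws satisfy $q_i'=q_i$ for $i<m$ and $q_i'=2^{m-i}q_m'>0$ for $i\ge m$. Their means differ by $r$. By Gibbs' inequality,
$$V(p)-V(p')\ge\sum_{i\ge m}(q_i-q_i')\ln q_i'=-\ln2\sum_{i\ge m}i\,(q_i-q_i')=-r\ln2.$$
The hypothesis on $t$ gives $\langle p,t\rangle\le\langle p',t\rangle-\delta r$. Since $\ln2<1$, replacing $p$ by $p'$ does not decrease the objective. □

**Theorem 5.2** *Suppose that $X$ is not superreflexive. For every first-order method and every $n\ge1$, there is $\Psi\in\mathcal F(X)$ with $\Psi(z_n)\ge10^{-5}/n$.*

*Proof* Put $\delta=1/(16n)$ and $N=(96n)^n$. Take $y_1,\dots,y_N$ and $f_1,\dots,f_N$ as in (F4), and write $\phi_j=f_j-\frac12$. Let $I_0=\{1,\dots,N\}$. When the method produces $z_m$, $m\le n$, we choose an affine function $\ell_m$ and a set $I_m\subset I_{m-1}$ as follows.

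*Case 1: $\max_{j\in I_{m-1}}|\phi_j(z_m)|\ge\frac32$.* Let $j$ attain the maximum, and let $\epsilon$ be the sign of $\phi_j(z_m)$. Put $\ell_m=2\epsilon\phi_j-\frac32$ and $I_m=I_{m-1}$.

*Case 2: the maximum is less than $\frac32$.* Divide $[-\frac32,\frac32)$ into $48n$ intervals of the form $[k\delta,(k+1)\delta)$. There is $I'\subset I_{m-1}$ with $|I'|\ge|I_{m-1}|/(48n)$ such that all the values $\phi_j(z_m)$, $j\in I'$, lie in one of these intervals. If the values are nonnegative, take $j=\max I'$ and $\ell_m=\phi_j$. If they are negative, take $j=\min I'$ and $\ell_m=-\phi_j$. Put $I_m=I'\setminus\{j\}$.

Induction gives $|I_m|\ge(96n)^{n-m}$, so there is $i\in I_n$. We claim that

$$\ell_m(z_m)\ge0,\qquad\ell_m(y_i)\le-\tfrac12,\qquad\ell_k(z_m)\le\ell_m(z_m)+\delta\quad(k>m).\tag{27}$$

The first inequality holds by construction, and the second follows from (10). For the third, note that every later $\ell_k$ satisfies
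$$\ell_k(z_m)\le\max\big\{|\phi_{j'}(z_m)|,\ 2|\phi_{j'}(z_m)|-\tfrac32\big\}$$
for some $j'\in I_m$. In Case 1 the right side is at most $\ell_m(z_m)$. In Case 2 it equals $|\phi_{j'}(z_m)|$, which is at most $\ell_m(z_m)+\delta$.

Put $t_k(x)=\ell_k(x)-2k\delta$. Let $\rho$ be the convex $C^1$ function with $\rho(0)=0$ and $\rho'(s)=\min\{s^+,1\}$. We answer the query $z_m$ using
$$\Psi_m(x)=\frac1{2320\,n}\,\rho\Big(G_m(t(x))+\frac38\Big).$$
This function depends only on $\ell_1,\dots,\ell_m$. Let $\Psi=\Psi_n$. By (27), $t_k(z_m)\le t_m(z_m)-(k-m)\delta$ for $k>m$. Lemma 5.1 therefore shows that $\Psi\ge\Psi_m$, with equality at $z_m$.

The linear part of each $t_k$ has norm at most $4$. Hence $G_n\circ t$ is 4-Lipschitz, and its gradient has Lipschitz constant at most $16\cdot9/\delta=2304n$. It follows that $\Psi$ is convex and that $\nabla\Psi$ has Lipschitz constant at most $(16+2304n)/(2320n)\le1$.

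Finally, $\delta\ln(4n)\le2n\delta=\frac18$. By (27) and Lemma 5.1(i),
$$G_n(t(y_i))\le-\tfrac38,\qquad G_n(t(z_n))\ge-\tfrac18.$$
Thus $\Psi(y_i)=0$, and
$$\Psi(z_n)\ge\frac{\rho(1/4)}{2320\,n}=\frac1{74240\,n}.\qquad\square$$

*Remark 5.1* Let $X$ be reflexive, strictly convex and smooth, but not superreflexive. Theorem 3.3 with $A=0$ and Theorem 5.2 show that the best worst-case error on $\mathcal F(X)$ has order exactly $1/n$. Method (5) attains this order, with absolute constants. By contrast, a superreflexive space has an equivalent norm that is uniformly convex of power type [21], which is the setting of accelerated methods [11].

*Remark 5.2* Replace the factor $1/(2320n)$ in the last proof by $\frac14$. We obtain a 1-Lipschitz convex function $\Psi\ge0$ that has a zero in the unit ball and satisfies $\Psi(z_n)\ge\frac1{128}$. Outside superreflexive spaces, the convergence in Theorem 4.1 therefore has no uniform rate, even for the values of Lipschitz convex functions.

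## 6 Concluding remarks

Convergent splitting methods for (1) require neither inequality (4) nor weak continuity of the duality mapping. Suppose that a solution exists, that $A+N_C$ is maximal monotone and that the Fenchel conjugate condition holds. Then our methods converge strongly in every reflexive space after renorming. In a nonreflexive space, no deterministic first-order method converges weakly to a solution for all solvable smooth convex problems.

The optimal rate is established only for problems without a penalty term. Its parameters do not satisfy (12), and we do not claim strong convergence for that choice. We also leave open the optimal balance between feasibility and optimality in the penalized problem, and the extension of the converse results to randomized methods.
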